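# The Limits of Model Merging: Order Barriers for Federated Averaging and Federated Richardson-Romberg Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate a federated method can be when it is built from small local gradient steps and linear merging of models. We bound the distance from the solution to the set of *all* models reachable in $R$ rounds. Our lower bounds therefore hold for every choice of aggregation weights, clients, topology and schedule, even if the server knows the solution. On smooth strongly convex problems, FedAvg is optimal among all averaging methods, and extrapolation with bounded weights gains at most a constant factor. With Lipschitz Hessians and $N$ clients, the best error of averaging is $\Theta(\min\{1/R,N/R^2\})$, whereas Richardson-Romberg extrapolation attains $\Theta(1/R^2)$, which no bounded extrapolation can improve. Finally, on quadratics, we locate the number of rounds at which extrapolation starts to help. It is proportional to the condition number.

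## 1 INTRODUCTION

Federated averaging (FedAvg) (McMahan et al., 2017) alternates two operations: clients train a model on their own data, and the resulting models are merged. When clients are heterogeneous, the local models drift apart and their average is biased. The distance to the solution then decreases only as $1/R$ in the number $R$ of communication rounds, even on strongly convex problems.

Control variates remove this bias by modifying the local updates (Karimireddy et al., 2020; Mishchenko et al., 2022). Many other proposals leave local training untouched. They change which clients train, for how long, in which order, and how the models are weighted.

Mangold et al. (2025) recently proposed an unusual remedy of the second kind. They expanded the bias of FedAvg in the step size $\gamma$, and cancelled the leading term with the Richardson-Romberg combination $2\theta^{(\gamma)}-\theta^{(2\gamma)}$ of two runs. This raises three questions. Is the negative coefficient necessary, or can a clever form of averaging do as well? Can another combination do better? Can such combinations replace control variates?

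Lower bounds for a single algorithm cannot answer these questions. Lower bounds for all algorithms cannot either, since they also apply to methods that have no drift. We instead study the set of models that local training and merging can produce. Our contributions are the following, and are summarized in Table 1.

- We show that **FedAvg is optimal among all averaging methods** on smooth strongly convex problems, including its dependence on heterogeneity and conditioning. Signed combinations with total absolute weight $W$ gain at most a factor of order $W$. The hard problem is two-dimensional, and two clients suffice.
- We show that **negative weights are necessary** to benefit from additional smoothness when clients are numerous. Even on quadratics, the best error of averaging is $\Theta(\min\{1/R,N/R^2\})$.
- We show that **Richardson-Romberg extrapolation has the optimal rate**, $\Theta(1/R^2)$, among all combinations of bounded weight when third derivatives are bounded.
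- We show that **bounded extrapolation cannot replace control variates**. On quadratics with condition number $\kappa$, it does not improve on FedAvg before order $\kappa$ rounds. We identify the threshold as a function of the negative weight, the number of clients and the step size.

| Local functions | Averaging ($W=1$) | Extrapolation (fixed $W>1$) |
|---|---|---|
| Smooth | $\Theta(1/R)$ (Cor. 1) | $\Theta(1/R)$ (Cor. 1) |
| Third derivative at most $Q$ | $\Theta(\min\{1/R,N/R^2\})$ (Thm. 3) | $\Theta(1/R^2)$ (Thm. 4) |
| Quadratic | $\Theta(\min\{1/R,N/R^2\})$ (Thm. 3) | at most $\exp(-\Omega(R^{1/3}))$ (Prop. 2) |

*Table 1: Best worst-case distance to the solution after $R$ rounds, for small local step sizes. Only the dependence on $R$ and $N$ is shown.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb E_c$ for the average over the clients $c\in\{1,\dots,N\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The letter $C$ denotes a large enough universal constant, which may differ between statements.

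## 2 PRELIMINARIES

**Local Training and Merging.** We minimize $f=\mathbb E_c f_c$ over $\mathbb R^d$, with $N\ge2$ clients and an initial model $\theta_0$. Let $\theta^\star$ be the minimizer, and set
$$g_c=\nabla f_c(\theta^\star),\qquad A_c=\nabla^2f_c(\theta^\star),\qquad A=\mathbb E_cA_c .$$
Fix a maximal step size $\bar\gamma$. Models are built by finitely many applications of two operations.

- A *local run* takes a model and a client $c$, and applies any number of steps $\theta\leftarrow\theta-\gamma_j\nabla f_c(\theta)$, with arbitrary $\gamma_j\in(0,\bar\gamma]$. Its *duration* is $\sum_j\gamma_j$.
- A *merge* takes any models $\theta_1,\dots,\theta_n$ built so far and returns $\sum_jw_j\theta_j$, where $w_j\in\mathbb R$ and $\sum_jw_j=1$.

Each construction has a *depth*, which counts rounds, and a *weight*. The model $\theta_0$ has depth $0$ and weight $1$. A local run adds one to the depth and keeps the weight. A merge of models of weights $W_j$ has the largest of their depths, and weight $\sum_j|w_j|W_j$. We denote by $\mathcal K(R,W)$ the set of models that can be built with depth at most $R$ and weight at most $W$. Neither local computation nor the number of runs per round is limited.

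We call the case $W=1$ *averaging*, since it allows exactly the convex combinations. It contains FedAvg with any schedule, any client selection rule and any nonnegative aggregation weights. It also contains sequential, hierarchical and gossip training, and iterate averaging. The Richardson-Romberg combination has weight $3$. Control variates change the local steps and lie outside the model. Server momentum and server step sizes above one have weights that grow with $R$ (see Remark 1).

**Assumptions.** We use a quantitative form of the assumptions of Mangold et al. (2025).

**A1 (Regularity).** *Each $f_c$ is three times continuously differentiable, with $\mu\,\mathrm{Id}\preceq\nabla^2f_c\preceq L\,\mathrm{Id}$ and $\|\nabla^3f_c\|\le Q$.*

**A2 (Heterogeneity and Initialization).** *We have $\mathbb E_c\|g_c\|^2\le\zeta_1^2$, $\ \mathbb E_c\|A_c-A\|^2\le\zeta_2^2$ and $\|\theta_0-\theta^\star\|\le D$.*

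Throughout, $\mu,\zeta_1,\zeta_2>0$, $\ \kappa=L/\mu\ge16$, $\ \bar\gamma\le1/L$ and $\zeta_1/\mu\le D<\infty$. For $Q\in[0,\infty]$, let $\mathcal P_Q$ be the class of problems, in any dimension, that satisfy A1 and A2. Thus $\mathcal P_0$ consists of quadratics. We study
$$\mathcal E_Q(R,W)=\sup_{\mathcal P_Q}\ \inf_{\theta\in\mathcal K(R,W)}\|\theta-\theta^\star\| .$$
The infimum is taken after the problem is chosen. A lower bound on $\mathcal E_Q$ therefore applies to adaptive and randomized methods, and even to a server that knows every $f_c$. Our upper bounds use fixed schemes that depend only on the parameters of the class.

**The Role of the Step Size.** With one local step per round, FedAvg is gradient descent and contracts by $1-\bar\gamma\mu$ per round. A polynomial barrier can therefore last only about $1/(\bar\gamma\mu)$ rounds. This is also the range in which there is a reason to take local steps. For $\bar\gamma=1/L$ it is $R\lesssim\kappa$. With stochastic gradients, Mangold et al. (2025) take $\bar\gamma=O(\epsilon^2)$ to reach accuracy $\epsilon$, and the range extends to order $\epsilon^{-2}$.

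We describe upper bounds using the gradient flow $\Phi_c^s$ of $f_c$ for time $s\in[0,\infty]$, where $\Phi_c^\infty$ returns the minimizer of $f_c$. One round of FedAvg with duration $s$ is $\mathsf T^s=\mathbb E_c\Phi_c^s$. The next lemma transfers such bounds to discrete and stochastic steps.

**Lemma 1 (From Flows to SGD).** *Assume A1 and A2. Take a fixed scheme of weight one, built from flows of finite duration. Replace each flow by SGD of the same duration, with steps at most $\gamma\le1/L$ and conditionally unbiased gradients of variance at most $\sigma^2$. The mean squared distance between the two outputs is at most $\gamma\sigma^2/\mu+N(\gamma\kappa LD)^2$.*

The proof is in Appendix A.1. Our schemes use negative coefficients only in their last merge, so the lemma applies to each model entering that merge. In particular, their outputs lie in the closure of $\mathcal K(R,W)$. Our lower bounds use exact gradients, which are a special case of stochastic ones.

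## 3 RELATED WORK

**Bias of Federated Averaging.** The limit of FedAvg was studied by Pathak and Wainwright (2020) and Charles and Konečný (2021). Following Dieuleveut et al. (2020), Mangold et al. (2025) expanded its stationary bias and introduced federated Richardson-Romberg extrapolation. Versini et al. (2026) extended this approach to decentralized SGD, and Tang and Peng (2026) refined the stochastic part of the bias. We are concerned with the part due to heterogeneity.

**Lower Bounds.** Lower bounds for FedAvg with a constant step size appear in Karimireddy et al. (2020), Koloskova et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2025, 2026). Closest in scope are Cha et al. (2023), who allow arbitrary permutations in shuffled SGD, and Li and Lyu (2025), who treat sequential federated learning. Both allow a nonnegative average of the iterates as output, but fix the algorithm and keep the step size constant. Safran and Shamir (2021) showed that shuffling helps only after order $\kappa$ epochs, a phenomenon similar to our Theorem 2. Oracle lower bounds (Arjevani and Shamir, 2015) also apply to drift-corrected methods. To our knowledge, no earlier bound covers arbitrary problem-dependent schedules together with signed merging.

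**Order Barriers.** The price of positivity is a classical theme of numerical analysis (Godunov, 1959). In particular, Sheng (1989) and Suzuki (1991) proved that splitting formulas with positive coefficients have order at most two. Those results concern the local error of a fixed formula. Theorem 3 is an analogue for the distance to equilibrium, for schemes tailored to the problem, and it shows that even order two is lost when $N$ is large. Its proof uses a quadratic drift of fixed sign, an idea familiar from control theory (Beauchard and Marbach, 2018).

**Richardson-Romberg and Symmetrization.** Our upper bounds adapt known devices. These are Richardson extrapolation (see Bach, 2021), extrapolation nodes with small weights (Low et al., 2019), and symmetrization over orderings (Strang, 1963; Rajput et al., 2022). Their role here is to show that the barriers are tight.

## 4 A BARRIER FOR GENERAL FUNCTIONS

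We first record what FedAvg achieves. Define
$$\varepsilon_R=\frac{\zeta_1}{\mu}\min\Big\{\frac1{\sqrt R},\frac{\sqrt\kappa}{R}\Big\},\qquad s_1=\infty,\qquad s_k=\frac{14}{\mu(k-1)}\quad(k\ge2).$$

**Proposition 1 (Rate of FedAvg).** *Assume A1 and A2. The iterates $\theta_k=\mathsf T^{s_k}(\theta_{k-1})$ satisfy*
$$\|\theta_R-\theta^\star\|\lesssim\min\Big\{\varepsilon_R,\ \frac{\zeta_1\zeta_2}{\mu^2R}+\frac{Q\zeta_1^2}{\mu^3R^2}\Big\}.$$

Bounds of this type are known (Koloskova et al., 2020; Patel et al., 2025, 2026). We prove the version we need in Appendix A.2. Our first main result is a lower bound for every scheme.

**Theorem 1 (Barrier for Model Merging).** *Let $R,W\ge1$ and $Q\in(0,\infty]$. Set*
$$S=WR,\qquad\Lambda=\min\Big\{\kappa,\ S,\ \frac{Q\zeta_1}{\mu^2S}\Big\},\qquad Y_0=\frac{\zeta_1}{C\mu S}\min\{\Lambda,\sqrt\Lambda\}.$$
*For each $Y\in(0,Y_0]$, there is a problem in $\mathcal P_Q$ with $d=2$ and $\|\theta_0-\theta^\star\|=Y$, whose local functions differ only by linear terms, such that:*

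*(a) if $\bar\gamma\mu S\le1/8$, every $\theta\in\mathcal K(R,W)$ satisfies $\|\theta-\theta^\star\|\ge Y/2$;*

*(b) if $W=1$, then for any $\bar\gamma\le1/L$, every $\theta\in\mathcal K(R,1)$ satisfies $\|\theta-\theta^\star\|\ge\frac Y2\,e^{-4\bar\gamma\mu R}$.*

The proof is in Appendix B.1. The solution lies in a thin strip, and outside this strip all clients pull one coordinate towards the same wrong value. Heterogeneity forces every local run to leave the strip quickly, wherever it starts. Each round can therefore make only a small correction, which merging amplifies by at most $W$.

**Corollary 1 (Optimality of FedAvg).** *For all $N\ge2$, $R\ge1$ and $\bar\gamma\le1/L$,*
$$\varepsilon_R\,e^{-4\bar\gamma\mu R}\ \lesssim\ \mathcal E_\infty(R,1)\ \lesssim\ \varepsilon_R\,e^{-\bar\gamma\mu R/2}.$$
*If $\bar\gamma\mu WR\le1/8$, then $\varepsilon_R/W\lesssim\mathcal E_\infty(R,W)\lesssim\varepsilon_R$.*

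The first upper bound is attained by FedAvg with a single local step in each of the last $\lfloor R/2\rfloor$ rounds. Thus no rule for weighting, selecting or ordering clients improves the worst case of FedAvg beyond constants. The construction also covers the convex case.

**Corollary 2 (Convex Functions).** *Let $L,\zeta_1,D_0>0$, $\bar\gamma\le1/L$ and $S=WR$. There are convex $L$-smooth functions with $\|\nabla f_c-\nabla f\|\le\zeta_1$ everywhere and $\|\theta_0-\theta^\star\|=D_0$, such that every $\theta\in\mathcal K(R,W)$ satisfies*
$$f(\theta)-f(\theta^\star)\gtrsim\min\Big\{LD_0^2,\ \frac{D_0^2}{\bar\gamma S},\ \frac{\zeta_1D_0}{\sqrt S},\ \frac{(L\zeta_1^2D_0^4)^{1/3}}{S^{2/3}}\Big\}.$$

Both corollaries are proved in Appendix B.2. For $W=1$, the last two terms are the heterogeneity terms in the upper bounds for FedAvg of Patel et al. (2026) and Woodworth et al. (2020), respectively.

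**Remark 1 (Other Server Rules).** Theorem 1(b) remains true for coordinate-wise medians, trimmed means and coordinate-dependent nonnegative weights. Theorem 1(a) holds with $S=\eta R$ for FedAvg with server step size $\eta\ge1$ and durations at most $1/(\mu\eta)$. Both claims are checked at the end of Appendix B.1.

## 5 BARRIERS FOR QUADRATIC FUNCTIONS

The hard problems in Corollary 1 have third derivatives that grow with $R$. We now show that barriers remain when third derivatives vanish. Let $\nu=(W-1)/2$, which bounds the total negative weight, and define
$$R^\star=\frac{\kappa}{\nu+1/N+\bar\gamma L}.$$

**Theorem 2 (Threshold for Quadratics).** *If $R\le R^\star/100$, then, with $S=WR$,*
$$\mathcal E_0(R,W)\gtrsim\frac{\zeta_1}{\mu S}\min\Big\{\frac{\zeta_2}{\mu},\ \sqrt\kappa,\ \sqrt S\Big\}.$$

We prove this in Appendix C.2. For bounded $W$, it matches Proposition 1 in every parameter. The three terms in $R^\star$ correspond to three ways of improving on the rate $1/R$: subtracting models, passing a model through all the clients, and taking steps large enough that gradient descent suffices. Corollary 3 below shows that the threshold is sharp.

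For Richardson-Romberg extrapolation, $\nu=1$ and $R^\star\asymp\kappa$. Mangold et al. (2025) left open how its guarantee depends on $\mu$ and $L$. Theorem 2 shows that a delay of order $\kappa$ is unavoidable. In the hard problem, $\|A_c-A\|\le\zeta_2$ for every client. Drift-corrected methods then converge geometrically, at a rate that depends only on $\zeta_2/\mu$, given enough local work (Shamir et al., 2014; Karimireddy et al., 2020). For $\zeta_2=\mu$ and $R\ll\kappa$, their error is exponentially small in $R$, while that of any bounded extrapolation is at least of order $\zeta_1/(\mu R)$.

Next, we determine what averaging achieves after the threshold.

**Theorem 3 (Order Barrier for Averaging).** *Let $\varrho=\min\{1/R,\ N\kappa/R^2\}$. If $\bar\gamma\mu\le\varrho/C$, then*
$$\mathcal E_0(R,1)\gtrsim\frac{\zeta_1}{\mu}\min\Big\{\frac{\zeta_2}{\mu},\ \sqrt\kappa,\ \sqrt R\Big\}\,\varrho .$$
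*Conversely, for all $\bar\gamma$ and all $Q<\infty$,*
$$\mathcal E_Q(R,1)\lesssim\Big(\frac{\zeta_1\zeta_2}{\mu^2}+\frac{Q\zeta_1^2}{\mu^3}\Big)\varrho .$$

The proof is in Appendices C.3 and C.4. On quadratics, the two bounds agree up to universal constants when $\zeta_2/\mu\le\min\{\sqrt\kappa,\sqrt R\}$. Averaging is thus first-order accurate for about $N\kappa$ rounds, and never more than second-order accurate. For $R\ge\kappa$, the hard problem does not depend on $R$. The upper bound averages sequential passes over all client orders, and serves only to show tightness.

**Remark 2 (Proximal Updates).** For quadratics, $\mathrm{prox}_{sf_c}=\int_0^\infty\Phi_c^t\,e^{-t/s}\,\mathrm dt/s$ is an average of flows. The lower bounds of this section therefore also hold for FedProx (Li et al., 2020) with exact proximal steps.

## 6 OPTIMALITY OF RICHARDSON-ROMBERG EXTRAPOLATION

**Bounded Third Derivatives.** Given $W>1$, choose an integer $n\ge2$ with $(n+1)/(n-1)\le W$. Run two FedAvg sequences from $\theta_0$ in parallel, and combine them:
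$$\theta_k=\mathsf T^{s_k}(\theta_{k-1}),\qquad\theta_k'=(\mathsf T^{s_k/n})^n(\theta'_{k-1}),\qquad\vartheta_k=\frac{n\theta_k'-\theta_k}{n-1}.\tag{1}$$
For $n=2$, this is the estimator of Mangold et al. (2025), with decreasing durations and with the two runs compared at equal training time.

**Theorem 4 (Optimality of Richardson-Romberg).** *Fix $\mu,L,\zeta_1$, $\,Q\in(0,\infty)$ and $W>1$. There are $C_-,C_+>0$, depending only on these parameters, such that for all $N\ge2$ and all $R$ with $\bar\gamma\mu WR\le1/8$,*
$$C_-R^{-2}\le\mathcal E_Q(R,W)\le C_+R^{-2}.$$
*With the smallest admissible $n$ and $R\ge n$, the upper bound is attained by $\vartheta_{\lfloor R/n\rfloor}$.*

The proof is in Appendix D.1. Together with Theorem 3 and Lemma 1, this settles the round complexity on $\mathcal P_Q$ in the regime $\bar\gamma=O(\epsilon^2)$. As $\epsilon\to0$, reaching mean squared error $\epsilon^2$ takes
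$$\Theta\big(\min\{1/\epsilon,\sqrt{N/\epsilon}\}\big)\ \text{ rounds by averaging},\qquad\Theta(1/\sqrt\epsilon)\ \text{ rounds by bounded extrapolation}.$$
Mangold et al. (2025) state $O(\epsilon^{-2/3}\log(1/\epsilon))$ rounds. Retuning their bias bound already gives the exponent $1/2$ up to a logarithm, so the main novelty of Theorem 4 is that this exponent cannot be improved.

**Quadratic Functions.** On quadratics, a small negative weight suffices for superpolynomial convergence once the threshold is passed.

**Proposition 2 (Extrapolation Beyond the Threshold).** *For $0<\nu\le1$, a single merge of FedAvg runs gives*
$$\mathcal E_0(R,1+2\nu)\lesssim\frac{\zeta_1\zeta_2}{\mu^2R}\exp\Big(-\frac1C\Big(\frac{\nu R}{\kappa}\Big)^{1/3}\Big).$$

**Corollary 3 (Sharpness of the Threshold).** *For $W\le3$ and all $R$,*
$$\mathcal E_0(R,W)\lesssim\frac{\zeta_1\zeta_2}{\mu^2R}\min\Big\{1,\frac{R^\star}{R}\Big\}.$$

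We prove both in Appendix D.2. Suppose $W\le3$ and $\zeta_2\le\sqrt{L\mu}$. Then the rate of Proposition 1 is optimal for $R\ll R^\star$, and is not optimal for $R\gg R^\star$.

## 7 CONCLUSION

We studied federated methods through the set of models they can reach. This shows that the heterogeneity bias of FedAvg is shared by every method that averages locally trained models, even with full knowledge of the problem. Negative weights lift this barrier when the local functions are regular enough, and Richardson-Romberg extrapolation then has the optimal rate under bounded third derivatives. With bounded weights, however, the worst-case gain appears only after order $\kappa$ rounds.

Some questions remain. We have no lower bound matching the exponent in Proposition 2, and we do not know the exact dependence on large $W$. It would also be interesting to find analogous barriers for the bias caused by gradient noise.

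---

# Supplementary Materials

Under A1, the flow $\Phi_c^s$ is $e^{-\mu s}$-Lipschitz, and a gradient step of size $\gamma\le1/L$ is $(1-\gamma\mu)$-Lipschitz. We use these standard facts and $\mathbb E_cg_c=0$ throughout. Two elementary lemmas are collected in Appendix E.

## A Analysis of FedAvg

### A.1 Discrete and Stochastic Steps – Proof of Lemma 1

We have $\|g_c\|\le\sqrt N\zeta_1\le\sqrt N\mu D$. Along a flow, $z=\theta-\theta^\star$ satisfies $\frac{\mathrm d}{\mathrm dt}\|z\|\le-\mu\|z\|+\|g_c\|$. The ball $\|z\|\le\sqrt ND$ is therefore invariant under flows and convex merges. On this ball, all gradients have norm at most $G=2L\sqrt ND$.

Let $\theta$ be an SGD iterate and $\vartheta$ the corresponding point of the flow. For a step of size $\gamma'\le\gamma$,
$$\|\theta-\gamma'\nabla f_c(\theta)-\Phi_c^{\gamma'}(\vartheta)\|\le(1-\gamma'\mu)\|\theta-\vartheta\|+\gamma'^2LG/2 .$$
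Square this using convexity, and add the variance of the noise. The new mean squared distance is at most
$$(1-\gamma'\mu)\,\mathbb E\|\theta-\vartheta\|^2+\gamma'\mu\big[(\gamma\kappa G/2)^2+\gamma\sigma^2/\mu\big].$$
The bracket is the claimed bound, so each step preserves it. Convex merges preserve it by Jensen's inequality. ∎

Since $\Phi_c^s\to\Phi_c^\infty$ uniformly on the ball, infinite durations can be approximated uniformly over the class.

### A.2 Convergence Rate – Proof of Proposition 1

Fix $\theta$, and write $z_0=\theta-\theta^\star$, $\ z(t)=\Phi_c^t(\theta)-\theta^\star$ and $z^+=\mathsf T^s(\theta)-\theta^\star$. We prove three bounds for one round.

**Bound with Hessian Heterogeneity.** Let $\omega=1-e^{-\mu s}$. Started at $\theta^\star$, the linearized flow of Lemma 3 is $\hat z(t)=-\int_0^te^{-uA_c}g_c\,\mathrm du$. It has norm at most $\omega\|g_c\|/\mu$ for $t\le s$. Duhamel's formula gives $\|e^{-tA_c}-e^{-tA}\|\le te^{-\mu t}\|A_c-A\|$. Hence
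$$\|\mathbb E_c\hat z(s)\|\le\zeta_1\zeta_2\int_0^ste^{-\mu t}\,\mathrm dt\le\frac{\zeta_1\zeta_2\,\omega^2}{\mu^2},$$
where the last inequality is equivalent to $1-\mu s\le e^{-\mu s}$. By Lemma 3 and the contraction of $\mathsf T^s$,
$$\|z^+\|\le e^{-\mu s}\|z_0\|+\frac{\zeta_1\zeta_2}{\mu^2}\omega^2+\frac{Q\zeta_1^2}{2\mu^3}\omega^3.\tag{2}$$

**Bound with Smoothness.** As in Mangold et al. (2025), we recenter the local trajectory and set $v(t)=z(t)+tg_c$. Let $G=\nabla f_c(\theta^\star+z)-g_c$, so that $\dot v=-G$. We have $\|G\|^2\le L\langle G,z\rangle$ and $\langle G,z\rangle\ge\mu\|z\|^2$. Therefore
$$\tfrac{\mathrm d}{\mathrm dt}\|v\|^2=-2\langle G,z\rangle-2t\langle G,g_c\rangle\le-\mu\|z\|^2+Lt^2\|g_c\|^2\le-\tfrac\mu2\|v\|^2+2Lt^2\|g_c\|^2 .$$
Since $z^+=\mathbb E_cv(s)$, integration and Jensen's inequality give
$$\|z^+\|^2\le e^{-\mu s/2}\|z_0\|^2+Ls^3\zeta_1^2.\tag{3}$$

**Bound without Smoothness.** The function $f_c$ decreases along its flow. For $t\le s$, convexity thus gives
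$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|z\|^2\le f_c(\theta^\star)-f_c(\theta^\star+z(s))\le-\langle g_c,z(s)\rangle-\tfrac\mu2\|z(s)\|^2 .$$
Integrating and completing the square,
$$\Big\|z(s)+\frac{s\,g_c}{1+\mu s}\Big\|^2\le\frac{\|z_0\|^2}{1+\mu s}+s^2\|g_c\|^2 .$$
By Jensen's inequality,
$$\|z^+\|^2\le(1+\mu s)^{-1}\|z_0\|^2+s^2\zeta_1^2.\tag{4}$$

**Conclusion.** Take $s=s_k$ with $k\ge2$. The contraction factors in (2)–(4) are at most $(1+\mu s/2)^{-1}\le(1-1/k)^3$, because $(1+x)^3\le1+7x$ on $[0,1]$. Moreover, $\omega\le\mu s_k\le28/k$. For $k=1$, inequality (2) holds with $\omega=1$, and $\|z^+\|\le\mathbb E_c\|g_c\|/\mu\le\zeta_1/\mu$ replaces (3) and (4). Applying Lemma 4 with $k_0=0$ to each recursion gives the result. ∎

## B Lower Bound for General Functions

### B.1 The Strip Construction – Proof of Theorem 1

**The Problem.** Fix a smooth even function $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\phi(0)=1$. Let $B=\max_{0\le j\le3}\|\phi^{(j)}\|_\infty\ge1$. Fix a smooth even function $h$ such that $0\le h''\le1$, $\ h''=1$ on $[-1,1]$, and $h''=0$ outside $[-2,2]$. Set
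$$m=2\mu,\qquad r=\frac{\zeta_1}{32mS},\qquad\rho=\frac Yr,\qquad\ell=4(Y+r),\qquad a=8B^2m\rho(1+\rho).$$
On $\mathbb R^2$, define
$$f(x,y)=\frac m2x^2+\frac m2(y-Y)^2+ar^2h(x/r)+\psi(x,y),\qquad\psi(x,y)=mY\ell\,\phi(x/r)\sin(y/\ell).$$
Let $f_c=f-\lambda_cx$, where $\sum_c\lambda_c=0$ and $\zeta_1/2\le|\lambda_c|\le\zeta_1$. For instance, use pairs $\pm\zeta_1$, and one triple $(\zeta_1,-\zeta_1/2,-\zeta_1/2)$ if $N$ is odd. Let $\theta_0=(0,Y)$.

**Verification of the Assumptions.** Direct differentiation gives
$$|\psi_{xx}|\le4Bm\rho(1+\rho)\le\frac a2,\qquad|\psi_{yy}|\le\frac m4,\qquad\psi_{xy}^2\le B^2m^2\rho^2\le\frac a2\cdot\frac m4 .$$
For $|x|\le r$, the diagonal entries of $\nabla^2f-\frac m2\mathrm{Id}$ are thus at least $a/2$ and $m/4$. This matrix is therefore positive semidefinite, and its trace is at most $\frac32a+\frac54m$. For $|x|>r$, we have $\nabla^2f=\mathrm{diag}(m+ah''(x/r),m)$. In both cases,
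$$\mu\,\mathrm{Id}\preceq\nabla^2f\preceq(\tfrac32a+4\mu)\,\mathrm{Id}.$$
Since $\ell\ge r$, each third partial derivative of $\psi$ is at most $BmY\ell/r^3\le a/r$ in absolute value. Hence $\|\nabla^3f\|\le C_1a/r$ for a universal constant $C_1$.

The condition $Y\le Y_0$ reads $\rho\le(64/C)\min\{\Lambda,\sqrt\Lambda\}$. For $C\ge64$, it implies $\rho(1+\rho)\le128\Lambda/C$. Taking $C$ large enough, we obtain
$$a\le\min\{L/2,\ 4mS,\ Qr/C_1\}.$$
As $\kappa\ge16$, A1 holds. We have $\nabla f(0,0)=0$, so $\theta^\star=0$. Finally, $A_c=A$, $\ \|g_c\|\le\zeta_1$ and $Y\le\zeta_1/\mu$, so A2 holds.

**Time Spent in the Strip.** Consider a local run from any point. By symmetry in $x$, assume $\lambda_c>0$. A step maps $x$ to $x'=x+\gamma(\lambda_c-\partial_xf(x,y))$. The function $\partial_xf$ is nondecreasing in $x$, and for every $y$,
$$\partial_xf(r,y)=(m+a)r\le5mSr\le\zeta_1/4 .$$
Thus $x'\ge x+\gamma\zeta_1/4$ whenever $x\le r$. Since $\gamma\le1/L$, the map $x\mapsto x'$ is nondecreasing, so $x\ge r$ implies $x'>r$.

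The steps that start in the strip $|x|<r$ are therefore consecutive. Excluding the last one, their sizes sum to at most $8r/\zeta_1$. Their total size is thus at most
$$\frac1{4mS}+\bar\gamma.\tag{5}$$

**Proof of (a).** For every client, the second coordinate evolves as
$$y'-Y=(1-\gamma m)(y-Y)-\gamma mY\phi(x/r)\cos(y/\ell).\tag{6}$$
The last term vanishes outside the strip. By (5) and $\bar\gamma m\le1/(4S)$, a local run increases $|y-Y|$ by at most $Y/(2S)$.

We claim that a model of depth $R'$ and weight $W'$ satisfies $|y-Y|\le W'R'Y/(2S)$. This holds for $\theta_0$. Local runs preserve it because $W'\ge1$. Merges preserve it because $\sum_jw_jy_j-Y=\sum_jw_j(y_j-Y)$. Hence $y\ge Y/2$ on $\mathcal K(R,W)$.

**Proof of (b).** Suppose $y\ge0$. By (6), a step outside the strip gives $y'\ge\min\{y,Y\}$. A step inside gives $y'\ge(1-\gamma m)y\ge e^{-2\gamma m}y$. By (5) with $S=R$, a local run multiplies $\min\{y,Y\}$ by at least $\exp(-\frac1{2R}-2m\bar\gamma)$. A convex merge returns a value of $y$ at least as large as the smallest input. Hence $y\ge Ye^{-1/2}e^{-4\bar\gamma\mu R}$ on $\mathcal K(R,1)$. ∎

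**Proof of Remark 1.** The property of merges used in (b) also holds for the coordinate-wise rules listed in the remark. Now consider a server step size $\eta$, and take $S=\eta R$. By (6), the average of the local runs maps $y-Y$ to $\Pi(y-Y)$ plus a term of size at most $Y/(2S)$, where $1-2/\eta\le\Pi\le1$. After the server step, the multiplier is $1-\eta(1-\Pi)\in[-1,1]$, and the additive term is at most $Y/(2R)$. After $R$ rounds, $y\ge Y/2$. ∎

### B.2 Proof of Corollaries 1 and 2

For $Q=\infty$, we have $\Lambda=\min\{\kappa,S\}\ge1$, so
$$Y_0=\frac{\zeta_1}{C\mu}\min\Big\{\frac1{\sqrt S},\frac{\sqrt\kappa}{S}\Big\}\ge\frac{\varepsilon_R}{CW}.$$
This gives the lower bounds of Corollary 1. For the upper bounds, apply Proposition 1 for $\lceil R/2\rceil$ rounds. Then perform $\lfloor R/2\rfloor$ rounds with one local step of size $\bar\gamma$. These are gradient steps on $f$, and they multiply the error by at most $2e^{-\bar\gamma\mu R/2}$.

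For Corollary 2, let $\mu$ be a small enough universal multiple of
$$\min\Big\{L,\ \frac1{\bar\gamma S},\ \frac{\zeta_1}{D_0\sqrt S},\ \Big(\frac{L\zeta_1^2}{D_0^2S^2}\Big)^{1/3}\Big\}.$$
Then $\kappa\ge16$, $\ \bar\gamma\mu S\le1/8$ and $Y_0\ge D_0$. Apply Theorem 1(a) with $Y=D_0$. Strong convexity gives $f(\theta)-f(\theta^\star)\ge\mu D_0^2/8$. ∎

## C Analysis of the Quadratic Barriers

### C.1 The Simplex Construction

Let $u_1,\dots,u_N\in\mathbb R^{N-1}$ be unit vectors with $\langle u_c,u_{c'}\rangle=-1/(N-1)$ for $c\ne c'$, so that $\sum_cu_c=0$. With $S=WR$, set
$$m=2\mu,\qquad a=\min\{L/2,\ 16mS\},\qquad\delta=\min\{\zeta_2,\ \sqrt{am}/2\}.$$
Then $a\ge4m$, $\ \bar\gamma m\le1/8$, $\ \bar\gamma(a+m)\le1$, and
$$\delta\asymp\min\{\zeta_2,\ \mu\sqrt\kappa,\ \mu\sqrt S\}.\tag{7}$$
For $(x,y)\in\mathbb R^{N-1}\times\mathbb R$, define
$$f_c(x,y)=\frac a2\|x\|^2+\frac m2y^2-(\zeta_1+\delta y)\langle u_c,x\rangle .$$
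We have $\theta^\star=0$, $\ \|g_c\|=\zeta_1$ and $\|A_c-A\|=\delta$. Since $\delta^2\le am/4$, we also have $\frac12A\preceq A_c\preceq\frac32A$, which gives A1.

The minimizer of $f_c$ is $(Xu_c,Y)$, where
$$Y=\frac{\delta\zeta_1}{am-\delta^2}\ge\frac{\delta\zeta_1}{am},\qquad\delta X=mY,\qquad aX=\zeta_1+\delta Y .$$
Note that $\delta Y\le\zeta_1/3$ and $Y\le\zeta_1/\mu$. We start from $\theta_0=(0,Y)$, so A2 holds.

Write $F=\zeta_1+\delta y$. A step of client $c$ is
$$x'=(1-\gamma a)x+\gamma Fu_c,\qquad y'=(1-\gamma m)y+\gamma\delta\langle u_c,x\rangle.\tag{8}$$
We call *path* a sequence of at most $R$ local runs from $\theta_0$, without merges.

**Lemma 2 (Reduction to Paths).** *Every model in $\mathcal K(R,W)$ is an affine combination of endpoints of paths, whose negative coefficients have total absolute value at most $\nu$. Along every path,*
$$x\in X\,\mathrm{conv}\{u_1,\dots,u_N\},\qquad|y|\le Y,\qquad\tfrac23\zeta_1\le F\le aX\le\tfrac43\zeta_1 .$$

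*Proof.* Local runs are affine maps, so they commute with merges. By induction, each model is an affine combination of endpoints, with absolute coefficients summing to at most $W=1+2\nu$.

The bounds on $F$ follow from $|y|\le Y$. The other two properties hold at $\theta_0$. By (8), $x'$ is a convex combination of $x$ and $(F/a)u_c$, and the latter lies between $0$ and $Xu_c$. Likewise, $y'$ is a convex combination of $y$ and $(\delta/m)\langle u_c,x\rangle\in[-Y,Y]$. ∎

### C.2 Threshold – Proof of Theorem 2

**One Local Run.** During a run of client $c$ along a path, define
$$p=\frac1N+\Big(1-\frac1N\Big)\frac yY,\qquad\chi=\frac1N+\Big(1-\frac1N\Big)\frac{\langle u_c,x\rangle}{X}.$$
Lemma 2 gives $\chi\in[0,1]$ and $p\le1$. With $\omega=\delta Y/(aX)\le1/4$, the step (8) becomes
$$p'=p+\gamma m(\chi-p),\qquad\chi'=\chi+\gamma a\big[(1-\omega)(1-\chi)+\omega(p-\chi)\big].$$
In particular $p>0$ along the path, since $p=1$ initially. Moreover,
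$$\chi'-p'=(1-\gamma a-\gamma m)(\chi-p)+\gamma a(1-\omega)(1-p).$$
Once $\chi\ge p$, this inequality persists and $p$ does not decrease for the rest of the run.

Let $p_0$ be the value of $p$ at the start of the run, and set $\alpha=4m/(3a)\le1/3$ and $\beta=\bar\gamma m\le1/8$. For a step that starts with $\chi<p$, we have $p\le p_0$ and
$$p-p'=\gamma m(p-\chi)\le\gamma mp_0(1-\chi)\le\alpha p_0(\chi'-\chi).$$
All such steps except the last end with $\chi'<p_0$. By telescoping, they decrease $p$ by at most $\alpha p_0^2$ in total. The last one decreases it by at most $\beta p_0$. The run thus ends with $p\ge p_0(1-\alpha p_0-\beta)$. Since $1/(1-t)\le1+2t$ on $[0,1/2]$,
$$\frac1p\le\frac{1+2\beta}{p_0}+2\alpha .$$

**Paths and Merges.** Let $t=2\alpha R$. Iterating the last inequality gives $1/p\le(1+2\beta)^R(1+t)$. Every endpoint therefore satisfies $(1-2\beta R)/(1+t)\le p\le1$. As $p$ is an affine function of the model, Lemma 2 shows that on $\mathcal K(R,W)$,
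$$p-\frac1N\ \ge\ (1+\nu)\frac{1-2\beta R}{1+t}-\nu-\frac1N\ =\ \frac{1-\frac1N-2(1+\nu)\beta R-(\nu+\frac1N)t}{1+t}.$$

We now bound the numerator. Since $\bar\gamma L\le1$,
$$2(1+\nu)\beta R\le\frac{4(\bar\gamma L+\nu)R}{\kappa}\le0.04 .$$
If $a=L/2$, then $t=32R/(3\kappa)$ and $(\nu+\frac1N)t\le0.11$. If $a=16mS$, then $t=1/(6W)$ and $\nu+\frac1N\le W/2$, so $(\nu+\frac1N)t\le1/12$. In both cases, the numerator is at least $1/4$.

Finally, $a(1+t)=a+\frac83mR\le19mS$. Therefore
$$y\ge\frac{Y}{4(1+t)}\ge\frac{\delta\zeta_1}{4m\,a(1+t)}\ge\frac{\delta\zeta_1}{304\,\mu^2S}.$$
The result follows from (7). ∎

### C.3 Order Barrier – Proof of the Lower Bound in Theorem 3

We use the same problem, with $S=R$. By Lemma 2 with $\nu=0$ and by (7), it suffices to show that every path ends with $y\gtrsim\delta\zeta_1\varrho/\mu^2$.

**A Client-Independent Inequality.** Let
$$\Psi=\zeta_1y+\frac\delta2y^2-\frac\delta2\|x\|^2 .$$
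Over one step,
$$\Psi'-\Psi\ge F(y'-y)-\delta\langle x,x'-x\rangle-\frac\delta2\|x'-x\|^2 .$$
When we substitute (8) in the first two terms, the contributions of $u_c$ cancel. Also, $\|x'-x\|\le2\gamma aX\le\frac83\gamma\zeta_1$. Hence
$$\Psi'-\Psi\ge-\gamma mFy+\gamma\delta a\|x\|^2-4\delta\zeta_1^2\gamma^2 .$$
We have $Fy=\lambda(\Psi+\frac\delta2\|x\|^2)$, where $\lambda=(\zeta_1+\delta y)/(\zeta_1+\delta y/2)\in[\frac45,\frac87]$. Thus $V=\Psi+5\delta\zeta_1^2\bar\gamma/m$ satisfies
$$V'\ge(1-\gamma m\lambda)V+\tfrac12\gamma\delta a\|x\|^2 .$$
Initially $V\ge\zeta_1Y$, so $V$ remains positive. Since $\gamma m\le1/8$,
$$V'\ge e^{-2\gamma m}V+\tfrac12\gamma\delta a\|x\|^2.\tag{9}$$

Let $T$ be the total duration of the path. If $T\le2/m$, the final value of $V$ is at least $e^{-4}\zeta_1Y\gtrsim\delta\zeta_1^2/(\mu^2R)$.

Suppose now that $T>2/m$. Let step $j$ occupy the time interval $[t_j,t_{j+1})$, of length $\gamma_j$, and set $x(t)=x_j$, its starting value, on this interval. By (9), the final value of $V$ satisfies
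$$V\ge\tfrac12e^{-4}\delta a\int_{T-2/m}^T\|x(t)\|^2\,\mathrm dt.\tag{10}$$

**Few Clients Cannot Keep $x$ Small.** Let
$$\Delta=\min\Big\{\frac1{3a},\frac N{4mR}\Big\}.$$
Then $1/(48mR)\le\Delta\le1/(12m)$. The assumption $\bar\gamma\mu\le\varrho/C$ ensures that $\bar\gamma\le\Delta/2$.

Fix $t\in I=[T-2/m,\,T-1/m]$. Let $i$ and $j$ be the steps containing $t$ and $t+\Delta$, so that $t_j-t_i\in[\Delta/2,3\Delta/2]$. Any product of factors $1-\gamma_la$ over distinct steps $i\le l<j$ lies in $[\frac12,1]$. Unrolling (8) gives
$$x_j-\Pi x_i=\sum_cM_cu_c,\qquad\Pi\in[\tfrac12,1],\qquad M_c\ge0,\qquad M=\sum_cM_c\ge\frac{\zeta_1\Delta}6 .$$
Let $n(t)$ be one plus the number of boundaries between runs in $(t,t+\Delta]$. At most $n(t)$ of the $M_c$ are nonzero. By the Cauchy-Schwarz inequality,
$$2\|x(t)\|^2+2\|x(t+\Delta)\|^2\ge\Big\|\sum_cM_cu_c\Big\|^2=\frac N{N-1}\Big(\sum_cM_c^2-\frac{M^2}N\Big)\ge\frac{\zeta_1^2\Delta^2}{36}\Big(\frac1{n(t)}-\frac1N\Big).$$

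There are at most $R$ boundaries, so the mean of $n(t)$ over $I$ is at most $\bar n=1+mR\Delta$. We have $\bar n\le1+N/4\le3N/4$ and $\bar n\le49mR\Delta$. By Jensen's inequality, the mean of $1/n(t)-1/N$ over $I$ is at least $1/(4\bar n)$. Integrating over $I$,
$$\int_{T-2/m}^T\|x(t)\|^2\,\mathrm dt\gtrsim\frac{\zeta_1^2\Delta}{m^2R}.$$

**Conclusion.** We have $a\Delta=\min\{1/3,\ N\kappa/(16R)\}\asymp R\varrho$. By (10), the bound $V\gtrsim\delta\zeta_1^2\varrho/\mu^2$ thus holds for all values of $T$. For $C$ large enough, $V-\Psi=5\delta\zeta_1^2\bar\gamma/m$ is at most half of this bound. Hence
$$y\,(\zeta_1+\delta y/2)\ge\Psi\gtrsim\delta\zeta_1^2\varrho/\mu^2 .$$
Since $0<\zeta_1+\delta y/2\le\frac76\zeta_1$, the claim follows. ∎

### C.4 Averaging over Orders – Proof of the Upper Bound in Theorem 3

For $R\le2N\kappa$, Proposition 1 suffices. Otherwise, we use cycles. For $\tau\le1/L$, let
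$$\mathsf C^\tau=\mathbb E\big[\Phi_{\pi(N)}^{\tau/N}\circ\dots\circ\Phi_{\pi(1)}^{\tau/N}\big],$$
where $\pi$ is a uniform permutation of the clients. This map uses $N$ rounds, has weight one, and is $e^{-\mu\tau}$-Lipschitz. We claim that
$$\|\mathsf C^\tau(\theta^\star)-\theta^\star\|\le(6L\zeta_1\zeta_2+4Q\zeta_1^2)\,\frac{\tau^3}N.\tag{11}$$

**Linear Part.** Divide $[0,\tau]$ into $N$ equal slots, and let $c(t)$ be the client active at time $t$. The linearized trajectory from $\theta^\star$ ends at
$$\hat z(\tau)=\sum_{n\ge0}(-1)^{n+1}\int_{0<t_0<\dots<t_n<\tau}A_{c(t_n)}\cdots A_{c(t_1)}\,g_{c(t_0)}\ \mathrm dt_0\cdots\mathrm dt_n .$$
The term $n=0$ vanishes, since $\int_0^\tau g_{c(t)}\,\mathrm dt=0$. For $n=1$, the expected integrand is symmetric in $(t_0,t_1)$. Its integral is thus half of the integral over $[0,\tau]^2$, which vanishes for the same reason.

For $n\ge2$, let $P=A_{c(t_n)}\cdots A_{c(t_1)}-A^n$. The expected integrand equals $\mathbb E[Pg_{c(t_0)}]$, and telescoping gives $(\mathbb E\|P\|^2)^{1/2}\le nL^{n-1}\zeta_2$. There are two cases.

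- The times $t_0$ and $t_1$ share a slot. This region has volume at most $\tau^{n+1}/(N\,n!)$. On it, $\|\mathbb E[Pg_{c(t_0)}]\|\le nL^{n-1}\zeta_1\zeta_2$.
- Otherwise, the slot of $t_0$ differs from the $k\le n$ slots containing $t_1,\dots,t_n$. Given the clients in those slots, the mean of $g_{c(t_0)}$ is $-1/(N-k)$ times the sum of their vectors $g_c$. Its root mean square norm is at most $\min\{1,\frac k{N-k}\}\zeta_1\le2n\zeta_1/N$. This region has volume at most $\tau^{n+1}/(n+1)!$.

Summing over $n$,
$$\|\mathbb E\hat z(\tau)\|\le\frac{3\zeta_1\zeta_2\tau^2}N\sum_{n\ge2}\frac{(L\tau)^{n-1}}{(n-1)!}\le\frac{6L\zeta_1\zeta_2\tau^3}N .$$

**Nonlinear Part.** We have $\mathbb E\langle g_{\pi(i)},g_{\pi(j)}\rangle\le0$ for $i\ne j$. Hence $\mathbb E\|\int_0^tg_{c(u)}\,\mathrm du\|^2\le\zeta_1^2\tau^2/N$ for $t\le\tau$. Grönwall's inequality, applied to the root mean square norm, gives $\mathbb E\|\hat z(t)\|^2\le e^2\zeta_1^2\tau^2/N$. Lemma 3 now yields (11).

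**Schedule.** Run Proposition 1 for $\lceil R/2\rceil$ rounds, and let $u$ be the resulting error. Set $k_0=\lceil14\kappa\rceil$ and $K=\lfloor R/(2N)\rfloor\ge R/(4N)$. Apply $\mathsf C^{s_k}$ for $k=k_0+1,\dots,k_0+K$. All these durations are at most $1/L$. By (11) and Lemma 4, the final error is at most a universal multiple of
$$\frac\kappa K\,u+\frac{L\zeta_1\zeta_2+Q\zeta_1^2}{\mu^3NK^2}\ \lesssim\ \Big(\frac{\zeta_1\zeta_2}{\mu^2}+\frac{Q\zeta_1^2}{\mu^3}\Big)\frac{N\kappa}{R^2}.\qquad∎$$

## D Analysis of Richardson-Romberg Extrapolation

### D.1 Bounded Third Derivatives – Proof of Theorem 4

**Lower Bound.** In Theorem 1, $\min\{\Lambda,\sqrt\Lambda\}\ge\min\{1,Q\zeta_1/\mu^2\}/S$. Part (a) therefore gives
$$\mathcal E_Q(R,W)\gtrsim\frac{\zeta_1}{\mu W^2R^2}\min\Big\{1,\frac{Q\zeta_1}{\mu^2}\Big\}.$$

**Upper Bound.** Here $O(\cdot)$ hides constants depending only on $\mu,L,Q,\zeta_1$ and $n$. We may assume $\zeta_2\le L$. By (2) and Lemma 4, both sequences in (1) are within $O(1/k)$ of $\theta^\star$ during stage $k\ge2$, including the intermediate iterates of the second one.

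Fix $k\ge2$ and $s=s_k$. Let $\theta=\theta^\star+z_0$ with $\|z_0\|=O(s)$, and let $z(t)=\Phi_c^t(\theta)-\theta^\star$ for $t\le s$. Then $\|z(t)\|\le\|z_0\|+t\|g_c\|$. Since $\|\dot z+g_c\|\le L\|z\|$,
$$z(t)=z_0-tg_c+O\big(s^2(1+\|g_c\|)\big).$$
Insert this into $\dot z=-g_c-A_cz+O(\|z\|^2)$, integrate, and average over clients. With $v=\mathbb E_c[A_cg_c]$,
$$\mathsf T^t(\theta)-\theta^\star=(\mathrm{Id}-tA)z_0+\frac{t^2}2v+O(s^3)=e^{-tA}z_0+\frac{t^2}2v+O(s^3).$$
The vector $A^{-1}v$ is the heterogeneity bias $\mathrm b_{\mathrm h}$ of Mangold et al. (2025). Applying this expansion once with $t=s$, and $n$ times with $t=s/n$, gives
$$\theta_k-\theta^\star=e^{-sA}(\theta_{k-1}-\theta^\star)+\frac{s^2}2v+O(s^3),\qquad\theta'_k-\theta^\star=e^{-sA}(\theta'_{k-1}-\theta^\star)+\frac{s^2}{2n}v+O(s^3).$$
The terms in $v$ cancel in $\vartheta_k$, so
$$\|\vartheta_k-\theta^\star\|\le(1-1/k)^3\|\vartheta_{k-1}-\theta^\star\|+O(k^{-3}).$$
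Since $\|\vartheta_1-\theta^\star\|\le\zeta_1/\mu$, Lemma 4 gives $\|\vartheta_k-\theta^\star\|=O(k^{-2})$. The model $\vartheta_k$ has depth $nk$ and weight $(n+1)/(n-1)\le W$. For $R<n$, Proposition 1 suffices. ∎

### D.2 Quadratic Functions – Proof of Proposition 2 and Corollary 3

**Expansion of the Fixed Point.** Let $\varphi(t)=(1-e^{-t})/t=\sum_{n\ge0}(-t)^n/(n+1)!$. For quadratics, the fixed point of $\mathsf T^s$ is $\theta^\star+b(s)$, where
$$b(s)=-\big(\mathbb E_c[A_c\varphi(sA_c)]\big)^{-1}\,\mathbb E_c\big[(\varphi(sA_c)-\varphi(sA))g_c\big].$$
Let $s$ be complex with $|s|\le1/L$. On the unit disc, $\mathrm{Re}\,\varphi\ge3-e>1/4$. The matrix being inverted thus has Hermitian part at least $\frac\mu4\mathrm{Id}$, so its inverse has norm at most $4/\mu$. Since $\sum_{n\ge1}n/(n+1)!=1$, we also have $\|\varphi(sA_c)-\varphi(sA)\|\le|s|\,\|A_c-A\|$.

Hence $b$ is analytic on this disc, and $\|b(s)\|\le M|s|$ with $M=4\zeta_1\zeta_2/\mu$. By Cauchy's estimates,
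$$b(s)=\sum_{n\ge1}b_ns^n,\qquad\|b_n\|\le ML^{n-1}.\tag{12}$$

**Nodes and Weights.** Let $J=\lfloor(\nu R/(32\kappa))^{1/3}\rfloor$. If $J=0$, Proposition 1 gives the claim. Otherwise, set $\eta=\nu/8$ and, for $0\le j\le J$,
$$\sigma_j=\frac J{\mu R}\Big(1+\frac{j^2}\eta\Big),\qquad w_j=\prod_{i\ne j}\frac{\sigma_i}{\sigma_i-\sigma_j}.$$
Then $\sigma_j\le16J^3/(\nu\mu R)\le1/(2L)$. The $w_j$ are the Lagrange interpolation weights at zero, so $\sum_jw_j=1$ and $\sum_jw_j\sigma_j^n=0$ for $1\le n\le J$.

We have $w_0>0$. For $j\ge1$,
$$|w_j|=\frac\eta{j^2}\prod_{\substack{1\le i\le J\\ i\ne j}}\frac{i^2+\eta}{|i^2-j^2|}\le\frac\eta{j^2}\,e^{\eta\pi^2/6}\,\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{3\eta}{j^2}.$$
The negative coefficients therefore have total absolute value at most $\nu$, and the weight is at most $1+2\nu\le3$. Moreover, $w_0\le2$ and $|w_j|\sigma_j\le6\sigma_0$ for $j\ge1$. Thus
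$$\sum_j|w_j|\sigma_j\le\frac{8J^2}{\mu R}.\tag{13}$$

**The Estimator.** Run Proposition 1 for $\lceil R/2\rceil$ rounds, which gives an error $u\lesssim M/(\mu R)$. From this model, and for each $j$ in parallel, run $\lfloor R/2\rfloor\ge R/3$ rounds of $\mathsf T^{\sigma_j}$. Merge the results with the coefficients $w_j$.

Run $j$ ends within $e^{-J/3}(u+M\sigma_j)$ of its fixed point. By (12) and the cancellation of the first $J$ powers,
$$\Big\|\sum_jw_jb(\sigma_j)\Big\|\le2^{1-J}M\sum_j|w_j|\sigma_j .$$
By (13), the total error is at most a universal multiple of $J^2e^{-J/3}M/(\mu R)$. This proves Proposition 2.

**Proof of Corollary 3.** Proposition 1 gives the bound $\zeta_1\zeta_2/(\mu^2R)$. Next,
$$\frac R{R^\star}=\frac{\nu R}\kappa+\frac R{N\kappa}+\bar\gamma\mu R,$$
so one of these three terms is at least $R/(3R^\star)$. In the three cases we use, respectively, Proposition 2, the upper bound of Theorem 3, and FedAvg followed by gradient descent as in Appendix B.2. Each gives an additional factor $\lesssim R^\star/R$. ∎

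## E Technical Lemmas

**Lemma 3 (Linearization).** *Assume A1, and let $c(t)$ be piecewise constant. Suppose that $\dot z=-\nabla f_{c(t)}(\theta^\star+z)$ and $\dot{\hat z}=-g_{c(t)}-A_{c(t)}\hat z$, with $z(0)=\hat z(0)$. Then*
$$\|z(s)-\hat z(s)\|\le\frac Q2\int_0^se^{-\mu(s-t)}\|\hat z(t)\|^2\,\mathrm dt .$$

*Proof.* Taylor's formula gives $\|\nabla f_c(\theta^\star+\hat z)-g_c-A_c\hat z\|\le\frac Q2\|\hat z\|^2$. By strong convexity, $\frac{\mathrm d}{\mathrm dt}\|z-\hat z\|\le-\mu\|z-\hat z\|+\frac Q2\|\hat z\|^2$ almost everywhere. Integrating gives the result. ∎

**Lemma 4 (Recursion).** *If $u_k\le(1-1/k)^3u_{k-1}+\xi_k$ for $k_0<k\le K$, then*
$$K^3u_K\le k_0^3u_{k_0}+\sum_{k=k_0+1}^Kk^3\xi_k .$$

*Proof.* Multiply the $k$-th inequality by $k^3$ and sum over $k$. ∎
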